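# A Short Proof of Exact Radar Waveform Recovery via Certificate Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—A band-limited radar pulse can be recovered from its ambiguity function (AF) by an anchored semidefinite program. Pinilla proved that this program is exact whenever an approximate dual certificate exists. That proof estimates three components of every feasible perturbation and needs a second argument for the directions created by the trivial ambiguities. This letter gives a shorter proof under the same hypotheses and with the same constants. The hypotheses leave enough room to adjust the multipliers until the certificate is exact, and uniqueness then follows from one identity. As a consequence, the approximate and exact certificate conditions are equivalent.

**Index Terms**—Ambiguity function, dual certificate, phase retrieval, semidefinite relaxation.

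## I. Introduction

Since the work of Woodward [1], the delay and Doppler resolution of a radar pulse $x\in\mathbb C^N$ has been read from its ambiguity function (AF),

$$
A[\tau,f]=\Big|\sum_{n=0}^{N-1}x[n]\,\overline{x[n-\tau]}\,e^{-2\pi i nf/N}\Big|^2, \tag{1}
$$

where indices are cyclic. Recovering $x$ from (1) is a phase retrieval problem. It can be solved only up to trivial ambiguities, such as a global phase or a translation.

Building on WaveMax [2], Pinilla [3] posed this problem as a convex program over the positive semidefinite (PSD) cone and gave two sufficient conditions for exactness. The main one [3, Thm. 1] uses an approximate dual certificate, and the other [3, Prop. 1] uses an exact one. A similar pair of conditions is stated in [4] for a different program, arising in frequency-resolved optical gating. Approximate certificates go back to Gross [5]. The proof in [3] follows their use in PhaseLift [6]–[8], where a feasible perturbation is decomposed and its parts are estimated against each other.

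Another route is to repair the certificate. Fuchs *et al.* [9] did this for nuclear-norm minimization under a restricted isometry property on the tangent space; see also [10, Prop. A.2]. This is the closest precedent for the argument below. Their Euclidean estimates do not give the theorem of [3], which assumes only an $\ell_1$ injectivity bound and whose multipliers must all stay positive.

This letter observes that these two features fit together: by duality, an $\ell_1$ bound controls the correction *entry by entry*, which is what preserves positivity. Its contributions are: (i) a short proof of [3, Thm. 1] at full strength, with no decomposition of the perturbation and no case distinction; (ii) the equivalence of the two conditions of [3]; and (iii) a least-squares construction of the correction. The proof in (i) does not depend on (ii) or (iii).

*Notation:* $\mathbb H^S$ is the real space of $S\times S$ Hermitian matrices, with inner product $\langle U,V\rangle=\operatorname{tr}(UV)$ and norm $\|\cdot\|_F$. The orthogonal projection onto a subspace $F$ is $P_F$. Moduli and inequalities of vectors are entrywise, as are the product $\odot$ and the map $\operatorname{sgn}(z)=z/|z|$, with $\operatorname{sgn}(0)=0$.

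## II. Problem Formulation

We use the setting of [3]. The pulse is $x=Qc$, where $0\ne c\in\mathbb C^S$ and the columns of $Q\in\mathbb C^{N\times S}$ are the orthonormal Fourier vectors of its band. Its lift is $W_\star=cc^H$. Let $\Phi_\tau$ be the unitary delay by $\tau$, and put $B_{\tau,f}=\Phi_\tau^H\operatorname{diag}(e^{-2\pi inf/N})$. For a set $\Omega$ of $m$ measured delay-Doppler pairs, define

$$
\mathcal B_Q(W)=\big(\operatorname{tr}(B_{\tau,f}\,QWQ^H)\big)_{(\tau,f)\in\Omega}\in\mathbb C^m .
$$

The data are $b=|\mathcal B_Q(W_\star)|$, the square roots of the measured samples of (1).

### A. Convex Program and Recovery Guarantees

Given an anchor $W_0=c_0c_0^H$, the program is

$$
\underset{W\in\mathbb H^S}{\text{maximize}}\ \ \langle W_0,W\rangle\quad\text{subject to}\quad|\mathcal B_Q(W)|\le b,\ \ W\succeq0. \tag{P}
$$

Put $u=\operatorname{sgn}(\mathcal B_Q(W_\star))$ and $\mathcal L(Z)=\operatorname{Re}(\overline u\odot\mathcal B_Q(Z))$, and let $\mathcal L^*:\mathbb R^m\to\mathbb H^S$ be the adjoint. Then $\mathcal L(W_\star)=b$, and $\mathcal L(W)\le b$ for feasible $W$. Each $B_{\tau,f}$ is unitary, so the entries of $\mathcal L(vv^H)$ lie in $[-1,1]$ for every unit vector $v$. Since $v^H\mathcal L^*(\delta)v=\delta^T\mathcal L(vv^H)$, this gives

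$$
\mathcal L^*(\delta)\preceq m\|\delta\|_\infty I,\qquad\delta\in\mathbb R^m. \tag{2}
$$

The tangent space at $W_\star$ is $E=\{ch^H+hc^H:h\in\mathbb C^S\}$. With $\Pi=I-cc^H/\|c\|_2^2$, we have $P_{E^\perp}(Z)=\Pi Z\Pi$. Set $K=E\cap\ker\mathcal L$, $E'=E\cap K^\perp$, and

$$
\alpha=\min\{\|\mathcal L(Z)\|_1: Z\in E',\ \|Z\|_F=1\}. \tag{3}
$$

As is implicit in [3], $b\ne0$, since otherwise $\mathcal L=0$ and the set in (3) is empty.

The only outside fact we use is the Hahn–Banach theorem [11, Thm. 3.3] in $(\mathbb R^m,\|\cdot\|_1)$: *a linear functional $\varphi$ on a subspace of $\mathbb R^m$ with $|\varphi(y)|\le\theta\|y\|_1$ can be written as $\varphi(y)=\delta^Ty$ with $\|\delta\|_\infty\le\theta$.*

**Theorem 1** ([3, Thm. 1]). *Suppose that*

- *(A1) $\alpha>0$;*
- *(A2) for some $\lambda\in\mathbb R^m$ with all $\lambda_j\ge\lambda_{\min}>0$ and some $\nu,\zeta\ge0$, the matrix $Y=\mathcal L^*(\lambda)-W_0$ obeys $\Pi Y\Pi\succeq\nu\Pi$ and $\|P_{E'}(Y)\|_F\le\zeta$;*
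- *(A3) $P_K(W_0)=0$.*

*Suppose also that $m\lambda_{\min}<\nu$ and $\zeta<\alpha\lambda_{\min}$. Then (P) has exactly one maximizer, namely $W_\star$.*

*Proof:* Put $\theta=\zeta/\alpha$, so that $\theta<\lambda_{\min}$ and $m\theta<\nu$. For $Z\in E'$,

$$
|\langle Y,Z\rangle|\le\zeta\|Z\|_F\le\theta\|\mathcal L(Z)\|_1 .
$$

Hahn–Banach, applied to $\mathcal L(Z)\mapsto\langle Y,Z\rangle$ on $\mathcal L(E')$, gives $\delta$ with $\|\delta\|_\infty\le\theta$ such that $M=Y-\mathcal L^*(\delta)$ is orthogonal to $E'$. Since $M=\mathcal L^*(\lambda-\delta)-W_0$, it is also orthogonal to $K$, by (A3). Hence $M\in E^\perp$, and (A2) and (2) give $M=\Pi M\Pi\succeq(\nu-m\theta)\Pi$. Thus $M$ is PSD with kernel $\mathbb Cc$, and $\lambda-\delta>0$.

For every feasible $W$, we now have

$$
\langle W_0,W_\star-W\rangle=(\lambda-\delta)^T\big(b-\mathcal L(W)\big)+\langle M,W\rangle, \tag{4}
$$

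and both terms on the right are nonnegative. The first vanishes only if $\mathcal L(W)=b$, and the second only if $W=tW_\star$ for a scalar $t$. If both vanish, then $tb=b$, so $W=W_\star$. ∎

The proof in [3] splits $W-W_\star$ along $K$, $E'$ and $E^\perp$, and combines two chains of Frobenius- and nuclear-norm estimates. The resulting bound gives no strict inequality on $K$, so that case is settled separately, by parametrizing $E$ and computing a $2\times2$ determinant. The single correction $\delta$ replaces the splitting, both chains and the extra case. What remains is (4), the standard complementary slackness argument that [3, Prop. 1] also uses.

Call $\eta\in\mathbb R^m$ an *exact certificate* if $\eta>0$ and $\mathcal L^*(\eta)-W_0$ is PSD with kernel $\mathbb Cc$. The existence of such an $\eta$ is the hypothesis of [3, Prop. 1], so the second paragraph of the proof establishes that proposition too. In fact, the two guarantees apply to the same instances:

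**Proposition 1.** *The hypotheses of Theorem 1 hold for some $\lambda,\lambda_{\min},\nu,\zeta$ if and only if an exact certificate exists.*

*Proof:* The proof above constructs the exact certificate $\lambda-\delta$. Conversely, let $\eta$ be an exact certificate and $Y=\mathcal L^*(\eta)-W_0$, so that $Y\in E^\perp$. Condition (A1) always holds, because $\mathcal L$ is injective on the finite-dimensional space $E'$. Condition (A3) holds because both $Y$ and $\mathcal L^*(\eta)$ are orthogonal to $K$. For the remaining conditions, take $\lambda=\eta$, $\zeta=0$, any $\nu>0$ with $Y\succeq\nu\Pi$, and any $0<\lambda_{\min}<\min\{\nu/m,\min_j\eta_j\}$. ∎

## III. Computing the Correction

For a given pulse and approximate certificate, the correction can be found by least squares over a box. This also gives an elementary substitute for the Hahn–Banach step.

**Proposition 2.** *Assume (A1) and (A2), and put $\theta=\zeta/\alpha$. Every minimizer $\delta$ of*

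$$
g(\delta)=\tfrac12\big\|P_{E'}\big(Y-\mathcal L^*(\delta)\big)\big\|_F^2
$$

*over the compact box $[-\theta,\theta]^m$ makes $Y-\mathcal L^*(\delta)$ orthogonal to $E'$.*

*Proof:* Let $R=P_{E'}(Y-\mathcal L^*(\delta))$, so that $\nabla g(\delta)=-\mathcal L(R)$. Minimality forces $\delta_j=\theta\operatorname{sgn}(\mathcal L(R)_j)$ whenever $\mathcal L(R)_j\ne0$. Therefore $\delta^T\mathcal L(R)=\theta\|\mathcal L(R)\|_1$, and

$$
\|R\|_F^2=\langle Y,R\rangle-\theta\|\mathcal L(R)\|_1\le(\zeta-\theta\alpha)\|R\|_F=0 .
$$

Hence $R=0$. ∎

## IV. Conclusion

The recovery theorem for the lifted AF rests on one observation: moving each multiplier by at most $\zeta/\alpha$ removes the tangential error of the certificate. The condition $\zeta<\alpha\lambda_{\min}$ keeps the multipliers positive under this move, and $m\lambda_{\min}<\nu$ keeps the certificate matrix positive definite on $c^\perp$. Complementary slackness then gives uniqueness, including along the directions created by the trivial ambiguities.
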